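# When Is a Safety Filter Inverse Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krstic showed that a safety filter of "$L_gh$" form solves an infinite-horizon game against the disturbance once its correction to the nominal input is at least doubled. Is doubling needed? Can one decide whether a given filter, of whatever form, is optimal? We answer both questions for continuous filters, for systems affine in control and disturbance, and for games with a $C^1$ value function. The correction is penalized by a $p$-th power or, for $p=\infty$, by a general convex function. The penalty is allowed to vanish on the safety boundary. We first give a necessary and sufficient pointwise test, which replaces the factor two by the sharp factor $p/(p-1)$, equal to one for $p=\infty$. Our main theorem assumes that the command set and the sets $\{a\le h\le b\}$ are compact, and that the filter is idle where $h$ is large. It states that a filter is optimal for a regular cost if and only if it remains disturbance-to-state safe, with bounded effort, under small measurement noise and every time-varying gain of at least $1-1/p$. No barrier inequality is assumed, and the safe set may have corners. For a single integrator in a polytope, with bounded commands and a large barrier gain, a multiple of the multi-constraint QP correction is optimal exactly when the multiplier is at least $p/(p-1)$ and no two facets meet at an acute angle.

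## I. Introduction

### A. Safety filters and optimality

The quadratic program (QP) based on a control barrier function (CBF) makes the smallest instantaneous change to a nominal input that satisfies a barrier inequality [1]. Krstic [10] asked whether such filters are also optimal over time, building on inverse optimal stabilization [6], [12], [18].

His main result, [10, Thm. 4], starts from a correction $\bar u=R_2^{-1}(L_{g_2}h)^T$ that satisfies

$$L_{f+g_2u_0}h-\ell\gamma(2|L_{g_1}h|)+L_{g_2}h\,\bar u\ge-\alpha(h).\tag{1}$$

It concludes that $\beta\bar u$, for $\beta\ge2$, solves a differential game that rewards safety and quadratically penalizes departure from the nominal input $u_0$. This is a sufficient condition. It needs a differentiable barrier function, a filter built from its gradient, and the factor two.

The closest later work is by Lyu, Hong, Xie, and Krstic [15]. They prove a converse barrier theorem for compact safe sets. They deduce that a plant has *some* inverse optimal filter exactly when it can be made input-to-state safe and input-to-state stable with respect to the safe set. Their optimal filter is a new one, of Sontag type, so the theorem does not decide whether a filter already in use is optimal. Lu et al. [14] extend the sufficient condition, still with $\beta\ge2$, to adaptive designs of high relative degree.

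### B. Gain margins

Optimal regulators tolerate changes in loop gain [7], [18], [21]. Margins of inverse optimal safety filters, for a gain on the total input, are derived in [14], [15]. For linear plants with one affine constraint, Mousavi, Mestres, and Ames [16] place the gain on the correction alone. They observe that the QP preserves its barrier inequality exactly for gains of at least one.

In regulation with a fixed control weight, robustness also implies optimality. This is the content of the return-difference criteria of Kalman [8] and of Moylan and Anderson [17]. We prove a converse of this kind for safety filters, with state-dependent weights and a disturbance. We know of no earlier one.

**Table I.** Results on inverse optimal safety under deterministic disturbances.

| Result | Filter | Penalty | Statement |
|---|---|---|---|
| [10, Thm. 4] | $L_gh$ form, $\beta\ge2$ | quadratic | sufficient condition |
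| [15, Thm. 2] | constructed | quadratic | existence of an optimal filter |
| Theorem 1 | any continuous filter | degree $p\in(1,\infty]$ | necessary and sufficient pointwise test |
| Theorem 2 | any continuous filter, under Assumption 1 | degree $p\in(1,\infty]$, regular cost | optimality $\Leftrightarrow$ gain margin with bounded effort |

### C. Safety framework

As in [10], the nominal input may command unsafe motion, and stability is not an objective. The state reward need only be bounded above by an extended class $\mathcal K$ function of a barrier function. We do not require it to be positive inside the safe set, as [15] does. The barrier function that serves as the value of the game is free, provided it describes the same safe set. Our negative results hold for all $C^1$ choices of it.

### D. Preview: a scalar example

Take the example $\dot x=u$, $h=-x$ of [10]. The QP correction is $-m$, where $m=\max\{0,u_0+x\}$. For $1<p<\infty$ and $\beta=p/(p-1)$, the input $u=u_0-\beta m$ maximizes

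$$-x(T)+\int_0^T\Big(\min\{u_0,-x\}-\frac{|u-u_0|^p}{p\,(\beta m)^{p-1}}\Big)dt$$

for every $T$. The case $p=2$ is the one in [10]. With $p=11$ the state reward is the same, and a ten percent increase of the QP correction is enough. If $u_0>0$ can occur at $x=0$, no choice of value function permits a smaller factor for the same $p$.

### E. Contributions and organization

Section II defines the game. Section III gives the pointwise test, and Section IV applies it to the QP. The main theorem is stated in Section V, and its converse direction is proved in Section VI. Section VII treats polytopes.

Several ingredients come from earlier work:

- Non-quadratic penalties appear in [7], [11], [21]. As a sufficient factor, $p/(p-1)$ is implicit in the stochastic result [10, Thm. 8]. We add its necessity and the endpoint $p=\infty$.
- Choosing a metric in which a given direction becomes a gradient is the device of [2].
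- Our choice of disturbance penalty follows [12].
- Building functions from chains and smoothing them follows [3]–[5], [20], and [13] links measurement noise to smooth Lyapunov functions.

The new difficulty is to handle unbounded gains on both sides of the safety boundary with one function.

*Notation.* $\mathcal K_e$ is the class of continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. For such $\alpha$, put $\hat\alpha=\alpha+\frac12|\alpha|\in\mathcal K_e$. We write $s^+=\max\{0,s\}$ and $s^-=\max\{0,-s\}$. The transform $\ell\gamma$ is recalled in the Appendix.

## II. Safety Filters and the Game

Let $f,g_1,g_2$ be locally Lipschitz on $\mathbb R^n$. The nominal input $u_0(x,w)$ is continuous, and the command $w$ ranges over a metric space $W$. For example, $w$ may be time. With $F=f+g_2u_0$ and $v=u-u_0$, the plant is

$$\dot x=F(x,w)+g_1(x)d+g_2(x)v.\tag{2}$$

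A *trajectory* is an absolutely continuous solution on an interval $[0,T]$, driven by measurable signals with values in compact sets. Uniqueness is never assumed.

Let $h$ be continuous and take both signs. The safe set is $\mathcal C=\{h\ge0\}$, and we call $\Gamma=\{h=0\}$ the *boundary*. A *slab* is a set $\{a\le h\le b\}$ with $a,b$ finite.

A *filter* is a continuous feedback $v=k(x,w)$. It is *active* where $k\ne0$ and *idle* elsewhere. Consider the payoff

$$J_T=V(x(T))+\int_0^T\big[l(x,w)-\psi(x,w,v)+\gamma(|d|)\big]dt.\tag{3}$$

**Definition 1.** For $p\in(1,\infty]$, (3) is a *cost of degree $p$* if the following hold.

1. $V\in C^1$ has the same sign as $h$.
2. $l$ is continuous, and $l\le\alpha(V)$ for some $\alpha\in\mathcal K_e$.
3. $\gamma,\gamma'\in\mathcal K_\infty$.
4. If $p<\infty$, then $\psi=(v^TR(x,w)v)^{p/2}$ with $R=R^T\ge0$ Borel. Off $\Gamma$, $R$ is positive definite, and it is continuous at active points. At idle points $R=+\infty$ is allowed, as in [10, Thm. 5]; this forbids $v\ne0$.
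5. If $p=\infty$, then $\psi\ge0$ is finite, continuous, convex in $v$, and zero at $v=0$. Off $\Gamma$ it is positive for $v\ne0$.

**Definition 2.** The filter $k$ is *inverse optimal of degree $p$* if there are a cost of degree $p$ and a continuous $d^*(x,w)$ such that every trajectory satisfies

$$v=k(x,w)\ \Rightarrow\ J_T\ge V(x(0)),\qquad d=d^*(x,w)\ \Rightarrow\ J_T\le V(x(0)).\tag{4}$$

This is the saddle property that the proof of [10, Thm. 4] establishes. Applying (4) on subintervals shows that $J_T$ is monotone in $T$ in both cases. The inequalities therefore pass to the limit $T\to\infty$ along solutions that exist for all time.

Throughout, we put

$$\theta=1-1/p,\qquad q(x)=L_{g_2}V(x),$$

with $\theta=1$ for $p=\infty$.

## III. A Pointwise Test for Inverse Optimality

**Theorem 1.** *A filter $k$ is inverse optimal of degree $p$ if and only if there are $V,\alpha,\gamma$ as in Definition 1 such that, for all $w$ and all $x\notin\Gamma$,*

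$$k\ne0\ \Rightarrow\ qk>0,\tag{5}$$

$$L_FV+\theta\,qk-\ell\gamma(|L_{g_1}V|)\ge-\alpha(V).\tag{6}$$

*If $p<\infty$ and (5), (6) also hold on $\Gamma$, then $V$ itself can be taken as the value, with $R$ positive definite everywhere and continuous at all active points.*

**Proof.** Along any trajectory, $J_T-V(x(0))=\int_0^TH\,dt$, where

$$H(v,d)=L_FV+qv+L_{g_1}V\,d+l-\psi(v)+\gamma(|d|).$$

*Necessity.* Fix $w$ and $x\notin\Gamma$, and suppose that $k(x,w)\ne0$. Apply (4) to local solutions from $x$, with constant $d$ in the first case and constant $v$ in the second. Dividing by $T\to0$ gives

$$H(v,d^*)\le0\le H(k,d)\quad\text{for all }v,d.$$

Taking $d=d^*$ shows that $k$ maximizes $qv-\psi(v)$. Comparison with $v=0$ gives

$$qk\ge\psi(k)>0,\tag{7}$$

which proves (5).

If $p<\infty$, stationarity along the ray $v=sk$ gives $qk=p\,\psi(k)$. Hence $qk-\psi(k)\le\theta qk$ for every $p$, including $p=\infty$. Minimizing $H(k,d)\ge0$ over $d$ by Lemma 4, and using $l\le\alpha(V)$, yields (6).

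At an idle point, apply the first limit argument to the continuous function $H(k,d)+\psi(k)\ge H(k,d)$. This gives (6) again.

*Sufficiency.* We first arrange that (6) holds everywhere, and that every active point has either $qk>0$, or $x\in\Gamma$ and $q=0$.

If this is not already so, replace $V$ by $\phi(V)$, where $\phi(0)=0$ and $\phi'(s)=\min\{|s|,1\}$. Convexity gives $\ell\gamma(\phi'r)\le\phi'\,\ell\gamma(r)$. So (5) and (6) persist, with $\tilde\alpha(\phi(s))=\phi'(s)\alpha(s)$ in place of $\alpha$, and the new gradient vanishes on $\Gamma$.

Let $p<\infty$. Where $qk>0$, set

$$R_0=\frac{q^Tq}{qk}+I-\frac{kk^T}{|k|^2},\qquad\psi(v)=\frac{qk}{p}\Big(\frac{v^TR_0v}{qk}\Big)^{p/2}.\tag{8}$$

The matrix $R_0$ is positive definite and satisfies $R_0k=q^T$. Any continuous symmetric matrix with these two properties would do. The function $\psi$ is convex, with $\nabla\psi(k)=q$ and $\psi(k)=qk/p$.

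Put $R=0$ at the remaining active points. At idle points put $R=+\infty$, or any positive definite matrix if $q=0$. In every case $k$ maximizes $qv-\psi(v)$, and the maximum is $m=\theta qk$.

Let $p=\infty$. With $[0,k]$ the line segment from $0$ to $k$, set

$$\zeta=\frac{|\alpha(V)|}{2(1+|\alpha(V)|+qk)},\qquad\psi(v)=\zeta\,(qv)^++(1-\zeta)\big(q(v-k)\big)^++\operatorname{dist}(v,[0,k])^2.\tag{9}$$

This $\psi$ is continuous, convex in $v$, and zero at $v=0$. Off $\Gamma$, $\psi(v)=0$ forces $v\in[0,k]$ and $qv\le0$, hence $v=0$. Moreover $qv-\psi(v)\le m:=(1-\zeta)qk$, with equality at $v=k$.

In both cases define the continuous function

$$l=-L_FV-m+\ell\gamma(|L_{g_1}V|).$$

By (6), $l\le\alpha(V)$ for $p<\infty$, and $l\le\alpha(V)+\zeta qk\le\hat\alpha(V)$ for $p=\infty$. Finally,

$$H=\big[qv-\psi(v)-m\big]+\big[L_{g_1}V\,d+\gamma(|d|)+\ell\gamma(|L_{g_1}V|)\big].$$

The first bracket is nonpositive and vanishes at $v=k$. The second is nonnegative and vanishes at the continuous minimizer $d^*$ of Lemma 4. This proves (4). $\square$

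**Corollary 1.** *Let $h\in C^1$, let $R_2>0$ be continuous, and let $\bar u=R_2^{-1}(L_{g_2}h)^T$ satisfy (1) with $\alpha\in\mathcal K_e$ and $\gamma,\gamma'\in\mathcal K_\infty$. Then $\beta\bar u$ is inverse optimal of degree $p$ whenever $\beta\ge1/\theta$. In particular, every $\beta>1$ is optimal for a power penalty that is positive definite everywhere, and $\beta=1$ is optimal of degree $\infty$.*

**Proof.** The function $V=2h$ satisfies (5) and (6) everywhere, with $2\alpha(\cdot/2)$ in place of $\alpha$. $\square$

The cost in [10, Thm. 4] is the case $p=2$, $V=2\beta h$, $R_0=2R_2$ of (8), with disturbance penalty $\beta\lambda\gamma(\cdot/\lambda)$, $\lambda\in(0,2]$.

**Remark 1.** Suppose that $k$ is inverse optimal of degree $p$, and let $\kappa\ge\theta$. By (5) and (6), $\dot V>0$ on $\{h<0\}$ along $\dot x=F+\kappa g_2k$. Hence no solution of this equation leaves $\mathcal C$.

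## IV. The Exact Factor for the QP Filter

Let $h\in C^1$, $\alpha_0\in\mathcal K_e$, and $\rho_0\in\mathcal K_\infty$. The disturbance-to-state safe (DSSf) QP filter of [10] is

$$\bar u_{\rm QP}=(L_{g_2}h)^T\frac{\omega^-}{|L_{g_2}h|^2},\qquad\omega=L_Fh-|L_{g_1}h|\rho_0^{-1}(h^-)+\alpha_0(h).$$

We assume that $\omega\ge0$ wherever $L_{g_2}h=0$, set $\bar u_{\rm QP}=0$ at those points, and assume that $\bar u_{\rm QP}$ is continuous.

**Corollary 2.** *Suppose that all slabs are compact or that $g_1=0$. Then $k=\beta\bar u_{\rm QP}$ is inverse optimal of degree $p$ if $\beta\ge1/\theta$. If $L_Fh<0$ at some point of $\Gamma\times W$, this condition is also necessary.*

**Proof.** If $\beta\theta\ge1$, then

$$L_Fh+\theta L_{g_2}h\,k\ge|L_{g_1}h|\rho_0^{-1}(h^-)-\alpha_0(h),$$

and $L_{g_2}h\,k>0$ at active points. If $g_1=0$, Theorem 1 applies with $V=h$.

Otherwise take $V=h|h|$. Compactness gives $\mu\in\mathcal K_\infty$ with $|L_{g_1}V|\le\mu(h^-)$ on $\{h\le0\}$. It also gives a continuous nondecreasing $N$ with $|L_{g_1}h|^2\le N(h)$ on $\mathcal C$. Define $\gamma$ by

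$$(\gamma')^{-1}(s)=\min\{s,\rho_0^{-1}(\mu^{-1}(s))\}.$$

By Lemma 4, the left side of (6) is at least $-2|h|\alpha_0(h)$ for $h<0$, and at least $-2h\alpha_0(h)-4h^2N(h)$ for $h>0$. Together these bounds have the form $-\alpha(V)$ with $\alpha\in\mathcal K_e$.

If $\beta\theta<1$, then at the given boundary point the field $F+\theta g_2k$ has $\dot h=(1-\beta\theta)L_Fh<0$. Remark 1 rules out optimality. $\square$

The disturbance penalty in Corollary 2 is finite and independent of the state. In [10, Thm. 5] its weight is infinite throughout the safe set.

**Remark 2.** For $\beta=1$, the penalty must degenerate at a boundary point where $L_Fh<0$. There $F+g_2k$ is tangent to $\Gamma$, so $\nabla V\,(F+g_2k)=0$. Then $H(k,0)\ge0$ gives $\psi(k)\le l\le0$. Thus the assertion in [10] that the standard QP is not inverse optimal is correct for penalties that stay positive on the boundary.

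## V. Optimality Is Equivalent to a Gain Margin

Theorem 1 asks for a function $V$. We now replace it by a property of the closed loop.

**Assumption 1.** $W$ is compact, and $u_0$ is locally Lipschitz in $x$, uniformly in $w$. Every slab is compact. There is $\bar h>0$ such that $k=0$ wherever $h\ge\bar h$.

The last requirement is vacuous when $\mathcal C$ is compact. The assumption also admits the exterior of a bounded obstacle. The function $h$ need not be differentiable.

Apply the filter through a gain $\kappa(t)$ and a measurement $y(t)$:

$$\dot x=F(x,w)+g_1(x)d+\kappa\,g_2(x)k(y,w),\qquad\kappa\ge\theta,\quad|y-x|\le\varepsilon(x).\tag{10}$$

**Definition 3.** The filter has *gain margin $[\theta,\infty)$ with bounded effort* if there is a continuous $\varepsilon\ge0$, positive off $\Gamma$, for which the trajectories of (10) have the following properties.

- **(G1)** For some $\Phi\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$,
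$$h^-(x(T))\le\Phi\big(h^-(x(0)),T\big)+\rho(\|d\|_\infty).$$
- **(G2)** For all $b,T_0>0$ there is $a>0$ such that $d=0$, $T\le T_0$, and $h(x(0))\ge b$ imply $h(x(T))\ge a$.
- **(G3)** For every compact $K$ disjoint from $\Gamma$ and every $D\ge0$, there is $C$ such that the trajectories in $K$ with $\|d\|_\infty\le D$ satisfy
$$\int_0^T\kappa\,|k(y,w)|\,dt\le C(1+T).$$

All bounds are uniform in $\kappa$, $y$, and $w$. Properties (G1) and (G2) express DSSf, also called input-to-state safety [9], [10]. Violations are bounded by the disturbance, and undisturbed interior states do not reach the boundary in finite time. We call the integral in (G3) the *effort*.

**Definition 4.** A cost is *regular* if the following hold.

- **(R1)** $V\to-\infty$ as $h\to-\infty$, and $\alpha(s)\to-\infty$ as $s\to-\infty$.
- **(R2)** $\int_0^1ds/\alpha(s)=\infty$. This holds for every locally Lipschitz $\alpha$.
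- **(R3)** Off $\Gamma$, $\psi(x,w,k)\ge c(x)|k|$ for some continuous $c>0$.

**Theorem 2.** *Let Assumption 1 hold, and let $p\in(1,\infty]$. A filter is inverse optimal of degree $p$ for a regular cost if and only if it has gain margin $[1-1/p,\infty)$ with bounded effort.*

For the quadratic game of [10], the margin is $[1/2,\infty)$.

**Proof of necessity.** The proof of Theorem 1 gives (6) and (7) for the functions of the given cost. By (R3), $qk\ge c|k|$ off $\Gamma$.

By continuity and compactness of $W$, every point off $\Gamma$ has a neighborhood and a radius such that

$$q(x)k(y,w)\ge\tfrac12c(x)|k(y,w)|,\qquad\big|q(x)\big(k(y,w)-k(x,w)\big)\big|\le\tfrac12|\alpha(V(x))|$$

for $x$ in the neighborhood, $y$ within that radius of $x$, and all $w$. Patch the radii by a partition of unity, and take the minimum with $\operatorname{dist}(x,\Gamma)$. This defines $\varepsilon$.

Along (10), at almost every time with $x\notin\Gamma$, (6) and Lemma 4 give

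$$\dot V\ge-\hat\alpha(V)-\gamma(|d|)+\tfrac12(\kappa-\theta)\,c(x)\,|k(y,w)|.\tag{11}$$

At almost every time with $x\in\Gamma$ we have $\dot V=0$.

Lemma 5 therefore applies to $V^-$. By (R1) and compactness of slabs, $V^-$ and $h^-$ bound each other through $\mathcal K_\infty$ functions. This proves (G1).

An undisturbed trajectory that descends from $\{h\ge b\}$ to below level $b$ meets the compact set $\{h=b\}$, on which $V$ has a positive minimum. By (11) and (R2), $V(x(T))\ge m_0$ for some $m_0>0$ that depends only on $b$ and $T_0$. On the compact set $\{0\le h\le b,\ V\ge m_0\}$, $h$ is bounded away from zero. This proves (G2).

Integrating (11) in $K$ bounds $\int(\kappa-\theta)|k(y,w)|dt$ by $C(1+T)$. Since $k(y,w)$ is bounded there, (G3) follows. $\square$

**Example 1.** Property (G3) cannot be dropped. Let $\dot x=u$ in the plane, with $u_0=0$ and $h=1-|x|^2$, and take

$$k=-(|x|-\tfrac12)^+x+(\tfrac14-|x|)^+x^\perp.$$

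With $\varepsilon=1/8$, $|x|$ decreases exponentially while $|x|\ge3/4$. So (G1) and (G2) hold for every $\theta>0$. However, the circle $|x|=1/8$ is a closed orbit of $\dot x=k$, so no $V$ satisfies (5). This filter is not inverse optimal of any degree.

**Remark 3.** For compact $W$, an arbitrarily small dead zone secures (R3). Let $k$ satisfy (5) and (6). Let $\delta(x)\ge0$ be continuous and positive off $\Gamma$, with $\delta|q|\le\frac12|\alpha(V)|$. Then $k_\delta=(1-\delta/|k|)^+k$ satisfies (5), and satisfies (6) with $\hat\alpha$. Off $\Gamma$, the ratio $qk/|k|$ is locally bounded away from zero on the closed set $\{|k|\ge\delta\}$. The penalties (8) and (9) for $k_\delta$ therefore obey (R3).

## VI. Construction of the Value Function

We now prove sufficiency in Theorem 2. Let Assumption 1 and (G1)–(G3) hold. Call a trajectory of (10) *weakly disturbed* if $\rho(|d|)\le h^-(x)/4$ almost everywhere.

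**Lemma 1.** *Weakly disturbed trajectories satisfy $h^-(x(t))\le2\Phi(h^-(x(0)),0)$. Those that stay in a given slab $\{r_1\le h^-\le r_2\}$, $r_1>0$, have uniformly bounded duration.*

**Proof.** Let $m(t)=\max_{[t,T]}h^-(x(\cdot))$. By (G1), $m(0)\le\Phi(h^-(x(0)),0)+m(0)/4$, which gives the first claim.

Choose $T_1$ with $\Phi(r_2,T_1)\le r_1/4$. In the slab, (G1) gives $m(t+T_1)\le r_1/4+m(t)/4\le m(t)/2$. Hence $T\le T_1(1+\log_2(r_2/r_1))$. $\square$

At a point $y\notin\Gamma$ we consider two kinds of *moves*, for any $w\in W$:

$$\text{drift:}\quad z=F(y,w)+\theta g_2(y)k(y,w)+g_1(y)d,\qquad\rho(|d|)\le h^-(y)/8,$$

$$\text{correction:}\quad z=g_2(y)\frac{k(y,w)}{|k(y,w)|},\qquad k(y,w)\ne0.$$

A drift move at a point with $h>0$ has *toll* $\tau=1$. All other moves have $\tau=0$ and are called *free*.

A *$\delta$-chain in $K$* is a finite sequence $x_0,\dots,x_N$, $N\ge0$, such that

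$$x_{i+1}=x_i+s_iz_i,\qquad0<s_i<\delta,\qquad|x_i-y_i|<\delta,$$

where $z_i$ is a move at $y_i\in K$. Its *length* is $\sum s_i$, and its *toll* is $\sum s_i\tau_i$.

**Lemma 2.** *Let $K=\{a\le h\le b\}$ with $ab>0$, and let $\eta>0$. There are $\delta,\Lambda>0$ such that every $\delta$-chain in $K$ with toll at most $1$ has length at most $\Lambda$. For each such chain, some weakly disturbed trajectory starts at $x_0$ and satisfies $|h(x(T))-h(x_N)|\le\eta$, with $T\le2$ if $a>0$.*

**Proof.** Let $K'$ be a slab that misses $\Gamma$ and contains $K$ in its interior. By Lemma 1 and (G3), some $\Lambda$ bounds duration plus effort for all weakly disturbed trajectories in $K'$, subject to $T\le2$ if $a>0$.

Let $\delta<1$. Take a chain with toll at most $1$ and length at most $\Lambda+1$, and let $w_i,d_i$ be the data of its moves. Drive (10) from $x_0$ with $y=y_i$ and $w=w_i$ during step $i$, as follows.

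- For a drift move, use $\kappa=\theta$ and $d=d_i$ for time $s_i$.
- For a correction move, use $\kappa=1/(\delta|k(y_i,w_i)|)$ and $d=0$ for time $\delta s_i$. For small $\delta$ we have $\kappa\ge\theta$.

Rescale time so that step $i$ lasts $s_i$. Then $x'=X_i(x)$ during that step. Because the measurement is frozen, the fields $X_i$ have a common Lipschitz constant on $K'$. Also $|X_i(y_i)-z_i|\le C\delta$. The constants are independent of $\delta$ and of the chain.

Let $\bar x$ be the polygon through the points $x_i$, with $\bar x'=z_i$ during step $i$. While $x\in K'$,

$$|x'-\bar x'|\le C\big(|x-\bar x|+\delta\big).$$

Gronwall's inequality gives $|x-\bar x|\le\delta e^{C(\Lambda+1)}$. Hence $|x-y_i|\le C'\delta$ during step $i$.

For small $\delta$, the solution therefore exists throughout and stays in $K'$. It satisfies $|y_i-x|\le\varepsilon(x)$ and $h^-(y_i)\le2h^-(x)$, so it is a weakly disturbed trajectory of (10). It also ends as claimed. If $a>0$, then $T\le1+\delta(\Lambda+1)\le2$.

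Each drift step adds $s_i$ to the duration, and each correction step adds $s_i$ to the effort. So the length is at most $\Lambda$. Any chain with toll at most $1$ and length above $\Lambda$ would have an initial part with length in $(\Lambda,\Lambda+1]$, which we have just excluded. $\square$

**Lemma 3.** *Let $K=\{a\le h\le b\}$ with $ab>0$.*

*(i) There are $\Lambda$ and a smooth $P:\mathbb R^n\to[0,\Lambda]$ with $\nabla P(y)z\ge1$ for every free move $z$ at every $y\in K$.*

*(ii) Let $a<a'<b'<b$. Suppose that no weakly disturbed trajectory, with $T\le2$ if $a>0$, leads from $\{h>b'\}$ to $\{h<a'\}$. Then there is a smooth $\chi:\mathbb R^n\to[0,1]$, equal to $0$ on $\{h\le a\}$ and to $1$ on $\{h\ge b\}$, with $\nabla\chi(y)z\ge-\tau$ for every move at every $y\notin\Gamma$.*

**Proof.** (i) Take $\delta,\Lambda$ from Lemma 2. Let $P^\circ(x)\in[0,\Lambda]$ be the supremum of the lengths of the $\delta$-chains in $K$ that have zero toll and end at $x$. A small translate of a chain is again a chain, so $P^\circ$ is lower semicontinuous.

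Let $z$ be a free move at $y\in K$. Appending a step gives

$$P^\circ(x+sz)\ge P^\circ(x)+s\qquad\text{for }|x-y|<\delta,\ 0<s<\delta.$$

Let $P$ be the convolution of $P^\circ$ with a smooth probability density supported in a ball of radius less than $\delta$. Then $P(y+sz)\ge P(y)+s$. Now let $s\to0$.

(ii) Use Lemma 2 with $\eta=(a'-a)/2$. Let $\chi^\circ(x)$ be the smaller of $1$ and the infimum of the tolls of the $\delta$-chains in $K$ from $x$ to $\{h<a+\eta\}$. By translation, $\chi^\circ$ is upper semicontinuous. It vanishes on $\{h<a+\eta\}$. By Lemma 2 and the hypothesis, it equals $1$ on $\{h>b'\}$.

For any move $z$ at $y\in K$, prepending a step gives

$$\chi^\circ(x)\le\chi^\circ(x+sz)+s\tau\qquad\text{for }|x-y|<\delta,\ 0<s<\delta.$$

The sets $\{h\le a\}$ and $\{h\ge a+\eta\}$ are a positive distance apart, because slabs are compact. So are $\{h\le b'\}$ and $\{h\ge b\}$. Mollify with a radius smaller than $\delta$ and both distances. The result has the required values and satisfies the inequality on $K$. Off $K$ its gradient is zero. $\square$

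**Proof of sufficiency in Theorem 2.**

*Step 1: levels.* On the unsafe side, let $\sigma(r)=r+2\Phi(r,0)$. Define negative numbers $c_j$, $j\in\mathbb Z$, by

$$c_0=-1,\qquad|c_j|=2\sigma(2|c_{j+1}|).$$

They increase from $-\infty$ to $0$. By Lemma 1, Lemma 3(ii) applies with $(a,a',b',b)=(c_j,\,c_j/2,\,2c_{j+1},\,c_{j+1})$. Call the resulting function $\chi_j$.

On the safe side we reuse the same symbols. Put $c_0=\bar h$ and $c_1=2\bar h$. For $j<0$, let $b=c_{j+1}$ and $b'=b/2$. Take $a'\in(0,b')$ from (G2), for the starting level $b'$ and $T_0=2$, and put $c_j=a'/2$. Then $c_j\to0$ as $j\to-\infty$.

By Lemma 1, weakly disturbed trajectories that start in $\mathcal C$ have $d=0$. So Lemma 3(ii) again provides $\chi_j$ for $j<0$. Let $\chi_0$ be any smooth function into $[0,1]$ that equals $0$ on $\{h\le c_0\}$ and $1$ on $\{h\ge c_1\}$. Its gradient vanishes at all active points.

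*Step 2: strict increase on one slab.* Let $j\in\mathbb Z$ on the unsafe side, and $j<0$ on the safe side. Take $P_j,\Lambda_j$ from Lemma 3(i) for $K_j=\{c_{j-1}\le h\le c_{j+2}\}$, and set

$$Q_j=(\chi_{j-1}-\chi_{j+1})P_j+\Lambda_j\chi_{j+1}.$$

Then $0\le Q_j\le\Lambda_j$, with $Q_j=0$ for $h\le c_{j-1}$ and $Q_j=\Lambda_j$ for $h\ge c_{j+2}$. Also

$$\nabla Q_j=(\chi_{j-1}-\chi_{j+1})\nabla P_j+P_j\nabla\chi_{j-1}+(\Lambda_j-P_j)\nabla\chi_{j+1}.$$

All three coefficients are nonnegative. The first vanishes off $K_j$ and equals $1$ on $\{c_j\le h\le c_{j+1}\}$. Hence $\nabla Q_j\,z\ge0$ for every free move, and $\nabla Q_j\,z\ge1$ for the free moves in that middle slab.

*Step 3: summation.* On $\{h<0\}$ put

$$S=\sum_{j\ge0}(\chi_j+Q_j)+\sum_{j<0}(\chi_j+Q_j-1-\Lambda_j).$$

The sum is locally finite. It tends to $+\infty$ as $h\to0$ and to $-\infty$ as $h\to-\infty$. By Step 2,

$$\nabla S\,z\ge1\quad\text{for every move in }\{h<0\}.\tag{12}$$

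On $\{h>0\}$, each $\nabla Q_j$ has compact support. Choose $\eta_j>0$ with $\eta_j|\nabla Q_j\,z|\le2^j$ for all drift moves, and put

$$S=\sum_{j<0}\big[\chi_j-1+\eta_j(Q_j-\Lambda_j)\big].$$

This sum is locally finite and nonpositive. It vanishes for $h\ge c_1$ and tends to $-\infty$ as $h\to0$. At each point at most one $\nabla\chi_j$ is nonzero. Thus, in $\{h>0\}$,

$$\nabla S\,z\ge-2\ \text{ for drift moves},\qquad\nabla S\,z\ge\eta_j\ \text{ for correction moves with }c_j\le h\le c_{j+1}.\tag{13}$$

*Step 4: joining the two sides.* With $\sup\emptyset=0$, define the finite, monotone functions

$$M_+(s)=1+\sup\{|\nabla S|+|L_{g_1}S|^2:\ h>0,\ S\ge s\},\qquad s\le0,$$

$$M_-(s)=1+\sup\{|\nabla S|:\ h<0,\ 0\le S\le s\},\qquad s\ge0.$$

Choose continuous functions $a_\pm:\mathbb R\to(0,\infty)$ as follows.

- $a_+$ increases strictly from $0$ to $\infty$, and $a_+(s)\le e^s/M_+(s)$ for $s\le0$.
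- $a_-$ decreases strictly from $\infty$ to $0$, and $a_-(s)\le e^{-s}/M_-(s)$ for $s\ge0$.

Put $\phi_+(s)=\int_{-\infty}^sa_+$ and $\phi_-(s)=-\int_s^\infty a_-$. Define $V=\phi_\pm(S)$ on $\{\pm h>0\}$, and $V=0$ on $\Gamma$.

Near $\Gamma$, both $|V|$ and $|\nabla V|$ are at most $e^{-|S|}$, which tends to zero at $\Gamma$. So $V\in C^1$, with $\nabla V=0$ on $\Gamma$. It has the sign of $h$.

Define $\alpha\in\mathcal K_e$ by

$$\alpha(\phi_-(s))=-a_-(s),\qquad\alpha(0)=0,\qquad\alpha(\phi_+(s))=3a_+(s).$$

Then (R1) holds. The substitution $r=\phi_+(s)$ turns $dr/\alpha(r)$ into $ds/3$, which proves (R2).

*Step 5: the cost.* Since slabs are compact and $\nabla V=0$ on $\Gamma$, some $\mu\in\mathcal K_\infty$ satisfies $|L_{g_1}V|\le\mu(h^-)$ on $\{h\le0\}$. Define $\gamma$ by

$$(\gamma')^{-1}(s)=\min\{s,\ \rho^{-1}(\mu^{-1}(s)/8)\}.$$

For $h<0$, apply (12) to the drift move with the least favorable $d$:

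$$L_FV+\theta qk-|L_{g_1}V|\,\rho^{-1}(h^-/8)\ge a_-(S)=-\alpha(V).$$

By Lemma 4, the subtracted term is at least $\ell\gamma(|L_{g_1}V|)$. This gives (6).

For $h>0$, (13) gives $L_FV+\theta qk\ge-2a_+(S)$. Moreover

$$\ell\gamma(|L_{g_1}V|)\le a_+(S)^2|L_{g_1}S|^2\le a_+(S).$$

This gives (6) again. On $\Gamma$, both sides of (6) vanish.

Finally, (12) and (13) for correction moves give $qk\ge c(x)|k|$ off $\Gamma$, for some continuous $c>0$. So the construction in Theorem 1 applies without rescaling $V$. It yields $\psi(k)=qk/p$ or $\psi(k)=\zeta qk$. Since $W$ is compact, (R3) holds in both cases. Replacing $\alpha$ by $\hat\alpha$ preserves (R1) and (R2). $\square$

## VII. Many Constraints: Polytopic Safe Sets

Let $\dot x=u+d$, with $u_0=w$ and $W=\{|w|\le\bar w\}$, $\bar w>0$. Let $h=\min_ih_i$, where $h_i=b_i-\nu_i^Tx$ and $|\nu_i|=1$. Assume that $\mathcal C$ is a bounded polytope with nonempty interior, whose facets are $\mathcal F_i=\mathcal C\cap\{h_i=0\}$.

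The multi-constraint QP minimizes $|v|^2$ subject to $-\nu_i^T(w+v)+\lambda h_i(x)\ge0$ for all $i$, where $\lambda>0$. These constraints say that $x+(w+v)/\lambda\in\mathcal C$. With $\Pi$ the projection onto $\mathcal C$, the solution is

$$\bar u=\lambda(\Pi\xi-\xi),\qquad\xi=x+w/\lambda.$$

Here $h$ is not differentiable, so [10, Thm. 4] does not apply to it. At a corner, every $C^1$ function with the sign of $h$ has zero gradient.

**Corollary 3.** *There is $r_0>0$, depending only on $\mathcal C$, with the following property. If $\bar w/\lambda\le r_0$, then $k=\beta\bar u$ is inverse optimal of degree $p$ if and only if*

$$\beta\ge1/\theta\quad\text{and}\quad\nu_i^T\nu_j\ge0\ \text{ whenever }\ \mathcal F_i\cap\mathcal F_j\ne\emptyset.$$

**Proof.** *Necessity.* Take $x\in\mathcal F_i$ and $w=\bar w\nu_i$. Then $\bar u=-w$, so the velocity under gain $\kappa$ is $(1-\kappa\beta)\bar w\nu_i$.

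If $\beta\theta<1$, the state leaves $\mathcal C$ under $\kappa=\theta$. If $\beta\theta\ge1$ and $x$ also lies on $\mathcal F_j$, with $\nu_i^T\nu_j<0$, then $\dot h_j=(\kappa\beta-1)\bar w\,\nu_i^T\nu_j<0$ for $\kappa>\theta$. Remark 1 rules out optimality in both cases.

*Sufficiency.* Choose $r_0$ so that $\mathcal C$ contains a ball of radius $3r_0$ about some point $x_c$, and so that disjoint facets are more than $4r_0$ apart.

Let $U=\operatorname{dist}(x,\mathcal C)$. Contracting $x$ toward $x_c$ by the factor $3r_0/(3r_0+h^-)$ gives a point of $\mathcal C$. Therefore

$$h^-\le U\le h^-\operatorname{diam}(\mathcal C)/(3r_0).$$

In particular, Assumption 1 holds.

Take $\varepsilon=\min\{r_0,|h|/2\}$. In (10), write $\xi=y+w/\lambda$ and $e=\xi-\Pi\xi$. Then $|\xi-x|\le2r_0$, $k(y,w)=-\beta\lambda e$, and

$$\dot x=\lambda(\Pi\xi-y)-(\kappa\beta-1)\lambda e+d,\qquad\kappa\beta\ge1.$$

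The vector $e$ is a nonnegative combination of the normals of the facets through $\Pi\xi$. Since $|\Pi\xi-\Pi x|\le2r_0$, any facet within $2r_0$ of $\Pi x$ meets each of those facets. Thus

$$\operatorname{dist}(\Pi x,\mathcal F_j)\le2r_0\ \Rightarrow\ \nu_j^Te\ge0.\tag{14}$$

Outside $\mathcal C$, $\nabla U$ is a nonnegative combination of the normals of the facets through $\Pi x$. So $\nabla U\,e\ge0$ by (14). Also $\nabla U\,(\Pi\xi-x)\le-U$ and $|y-x|\le U/2$. Hence $\dot U\le-\lambda U/2+|d|$, which gives (G1).

By compactness there is $h_*>0$ such that $x\in\mathcal C$ and $h_j(x)\le h_*$ imply $\operatorname{dist}(x,\mathcal F_j)\le2r_0$. At such points, with $d=0$, (14) gives

$$\dot h_j\ge\lambda\big(h_j(\Pi\xi)-h_j(y)\big)\ge-\tfrac32\lambda h_j(x).$$

This gives (G2).

The inscribed ball gives $e^T(\xi-x_c)\ge3r_0|e|$, and so $e^T(x-x_c)\ge r_0|e|$. Consequently

$$\frac d{dt}\tfrac12|x-x_c|^2\le|x-x_c|(\bar w+|d|)-r_0\kappa|k(y,w)|.$$

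Integration gives (G3), and Theorem 2 applies. $\square$

For large $\lambda$, the doubled QP is thus optimal for a quadratic penalty in a box or a regular hexagon. In a triangle, no multiple of the QP is optimal of any degree.

## VIII. Conclusions

Under Assumption 1, a safety filter is inverse optimal for a regular cost exactly when it has a gain margin with bounded effort, robustly to small measurement noise. The degree $p$ of the penalty fixes the lower end of the margin at $1-1/p$, and the factor two of [10] is the quadratic case. The upper end, which is unbounded, excludes corrections that circulate and corrections that push the state across a neighboring constraint.

Three limits remain. Theorem 1 needs no compactness, but Theorem 2 does not cover noncompact slabs, such as those of a half-space in two or more dimensions. The penalty produced by Theorem 2 may vanish on the boundary. The necessity statements concern $C^1$ value functions.

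## Appendix: Two Standard Lemmas

For $\gamma,\gamma'\in\mathcal K_\infty$, let $\ell\gamma(r)=\int_0^r(\gamma')^{-1}(s)\,ds$.

**Lemma 4** (Young's inequality; see [10, Appendix]). *The function $\ell\gamma$ is convex and satisfies $\ell\gamma(r)\le r\,(\gamma')^{-1}(r)$. For every row vector $b$,*

$$\min_d\,[\,bd+\gamma(|d|)\,]=-\ell\gamma(|b|).$$

*The minimizer is $d^*=-(\gamma')^{-1}(|b|)\,b^T/|b|$, with $d^*=0$ at $b=0$. It is continuous in $b$.*

**Lemma 5** (comparison estimate; see [19]). *For each $a\in\mathcal K_\infty$ there is $\Phi_0\in\mathcal{KL}$ with the following property. If $U\ge0$ is absolutely continuous and $\dot U\le-a(U)+D$ almost everywhere, with $D\ge0$ constant, then $U(t)\le\Phi_0(U(0),t)+a^{-1}(2D)$.*
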